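\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tp}{^{\scriptscriptstyle T}}
\newcommand{\Ph}{\widehat P}
\newcommand{\Pd}{\widehat P^{\scriptscriptstyle DIFF}}
\newcommand{\Vh}{\widehat V}
\newcommand{\lb}{\bar\ell}

\title{A central limit theorem for the penalized logistic generalized regression estimator with arbitrary auxiliary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized logistic generalized regression estimator of a finite population proportion is known to be asymptotically normal when the number $d$ of auxiliary variables is fixed, the penalty is small and the population is regular. Under stratified rejective sampling, which includes simple random sampling, a central limit theorem is proved with no condition on the values of the auxiliary variables or on the size of the penalty, provided $(d+1)\log n=o(\sqrt n)$. The sample is not split and the fitted model need not converge. The limits are scale mixtures of normal distributions. The standard variance estimator follows the random scale, so the usual confidence intervals are valid unless that scale degenerates. Equivalence with a difference estimator is characterized. The growth condition on $d$ is shown to be necessary for fits computed to a vanishing tolerance, and necessary up to the logarithm for exact fits. For general designs and regular populations, equivalence is obtained when $d=o(\sqrt n)$.
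\end{abstract}

\section{Introduction}\label{intro}

Forest inventories estimate quantities such as the proportion of forested land by combining a sample of ground plots with remotely sensed layers that cover the whole landscape. The layers can be numerous and nearly collinear. They can contain rare categories and extreme values, and they can separate the forested from the unforested plots in part of the sample. The sampling fraction is usually minute. An agency that reports many such estimates needs to know which of these features can invalidate its confidence intervals.

For a binary study variable, \citet{leh98} introduced the logistic generalized regression estimator (LGREG). Building on the survey lasso of \citet{mcc17}, \citet{whi26} added a lasso or ridge penalty and called the result the PLGREG. Their Theorem 3.1 states that the PLGREG is asymptotically equivalent to a difference estimator, and hence asymptotically normal. It requires a fixed number of auxiliary variables, a penalty parameter of order $o(\sqrt N)$, a positive limiting sampling fraction, a nonsingular limiting information matrix, a third moment condition and a central limit theorem for the score. Growing dimension is left open there.

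Related results also place conditions on the population or on the fit. \citet{guo23} treat logistic adjustment in randomized experiments by showing that the fit approaches a nonrandom function within a class of small entropy. \citet{sin26} use their complexity conditions to obtain a theory for strongly Rayleigh sampling designs. \citet{an26} allow any learning method, but use cross-fitting and assume convergence to a nonrandom target. For linear working models of growing dimension, \citet{ta20} use model and moment conditions, and \citet{lei21} use conditions on the leverages. Dimensions beyond those considered here can be reached by assuming sparsity \citep{ta20} or by changing the estimator \citep{lei21,zha26}.

In this paper, we leave the estimator unchanged and remove the regularity conditions. For stratified rejective designs, we prove a central limit theorem that holds for every population and every convex penalty as soon as $(d+1)\log n=o(\sqrt n)$. The fit may fail to converge in this generality, so that there may be no difference estimator to compare with. To our knowledge the result is new even for the LGREG with one auxiliary variable.

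Section~\ref{sec:ests} defines the estimators and Section~\ref{sec:results} states the results. Section~\ref{sec:ex} examines three populations, which show that the form of the limit and the growth condition are essential. The assumptions, a stability theorem for penalized logistic regression and the main proofs are in Appendix~\ref{appA}. Appendix~\ref{appB} treats general designs.

\section{Penalized logistic generalized regression estimators}\label{sec:ests}

Each unit of $U=\{1,\ldots,N\}$ has a value $y_i\in\{0,1\}$ and a known vector $x_i=(1,x_{1i},\ldots,x_{di})\tp$. The target is $P_y=N^{-1}\sum_{i\in U}y_i$. A sample $s$ of size $n$ has membership indicators $I_i$ and inclusion probabilities $\pi_i$ and $\pi_{ij}$, where $\pi_{ii}=\pi_i$. The population is fixed, and no model is assumed to hold.

\subsection{Difference estimators}

A vector of predictions $g\in[0,1]^N$ defines the estimator
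\[
\Pd(g)=\frac1N\left(\sum_{i\in s}\frac{y_i-g_i}{\pi_i}+\sum_{i\in U}g_i\right).
\]
If $g$ is nonrandom, this estimator is design unbiased with variance $V(y-g)$, where
\[
V(r)=\frac1{N^2}\sum_{i,j\in U}(\pi_{ij}-\pi_i\pi_j)\frac{r_i}{\pi_i}\frac{r_j}{\pi_j}.
\]
We will also evaluate the quadratic form $V$ at vectors that depend on the sample.

\subsection{The penalized fit}

Let $\mu(u)=e^u/(1+e^u)$ and $z_i=(2y_i-1)x_i$. The logistic loss of unit $i$ is $\ell_i(\beta)=-\log\mu(z_i\tp\beta)$. With $\omega_i=n/(N\pi_i)$, define for $T\subset U$
\[
L_T(\beta)=\sum_{i\in T}\omega_i\ell_i(\beta)+J(\beta).
\]
If $J(\beta)=(n/N)\lambda\sum_{j=1}^d|\beta_j|^\gamma$, then $L_s$ is $n/N$ times the criterion of \citet{whi26}, with $\gamma=1$ for the lasso and $\gamma=2$ for ridge. We allow any convex penalty. A minimizer need not exist or be unique, so we let $\hat\beta$ be any function of the sample such that
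\begin{equation}\label{tol}
L_s(\hat\beta)\le\inf_\beta L_s(\beta)+\epsilon_n,
\end{equation}
where the nonrandom tolerance $\epsilon_n\ge0$ tends to zero. Write $\hat\mu_i=\mu(x_i\tp\hat\beta)$. The PLGREG and its standard variance estimator are
\[
\Ph=\Pd(\hat\mu),\qquad
\Vh=\frac1{N^2}\sum_{i,j\in s}\frac{\pi_{ij}-\pi_i\pi_j}{\pi_{ij}}\,\frac{y_i-\hat\mu_i}{\pi_i}\,\frac{y_j-\hat\mu_j}{\pi_j}.
\]

\section{Asymptotic properties of the estimators}\label{sec:results}

We consider any sequence of populations, designs and penalties along which $n\to\infty$. The populations need not be nested. Assumptions (A1)--(A4) are listed in Appendix~\ref{appA}, and we comment on them first.

\textit{Remark 1.} Assumption (A1) admits every nonrandom sequence $\lambda\ge0$. Assumption (A2) specifies rejective (conditional Poisson) sampling within a fixed number of strata, with inclusion probabilities of order $n/N$. It covers simple and stratified random sampling without replacement and allows $n/N\to0$. Assumption (A3) is $(d+1)\log n=o(\sqrt n)$. None of the three involves the values $(x_i,y_i)$. Assumption (A4) says that every hyperplane misclassifies a fixed fraction of some stratum. Its only role is to keep the variance away from zero.

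\textit{Remark 2.} These assumptions do not permit a Taylor expansion about a census coefficient. We instead bound the effect of deleting one or two units, using the multiscale Lewis weights of \citet{jam24}. This yields the second moment of a leave-one-out form of the error, by a calculation in the spirit of \citet{dev79}. We then compare the fit with a random draw from the exponential mechanism of \citet{mcs07}. The draw is stable in total variation, a notion studied by \citet{bas16}, and this lets us apply the exchangeable pairs method of \citet{ste86}. The random draw appears only in the proof.

\textit{Remark 3.} \citet{whi26} assume a central limit theorem for Horvitz--Thompson estimators and do not specify the design. In that respect (A2) is narrower than their setting. Theorem~\ref{thm:general} below covers general designs.

\medskip
For a nonrandom $t\in[0,1]^N$, put
\[
W_N(t)=\frac{\sqrt n}{N}\sum_{i\in U}\left(\frac{I_i}{\pi_i}-1\right)(t_i-\hat\mu_i),\qquad \Gamma_N(t)=nV(t-\hat\mu).
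\]
The two cases of interest are $W_N(y)=\sqrt n(\Ph-P_y)$ and $W_N(g)=\sqrt n\{\Ph-\Pd(g)\}$. The main theorem says that these errors behave as though $\hat\mu$ had been fitted to an independent sample.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), let $t\in[0,1]^N$ be nonrandom, and let $Z$ be a standard normal variable independent of the sample. For every bounded continuous $f:\mathbb R^2\to\mathbb R$,
\[
Ef\bigl(W_N(t),\Gamma_N(t)\bigr)-Ef\bigl(\Gamma_N(t)^{1/2}Z,\Gamma_N(t)\bigr)\to0.
\]
\end{theorem}

\begin{theorem}\label{thm:var}
Under (A1)--(A3), $\Vh=V(y-\hat\mu)+o_p(n^{-1})$. If (A4) also holds, there is $c>0$ such that $P(n\Vh\ge c)\to1$.
\end{theorem}

Dividing by the standard error therefore removes the random scale.

\begin{corollary}\label{cor:stud}
Under (A1)--(A4),
\[
\Vh^{-1/2}(\Ph-P_y)\overset{D}{\to}N(0,1).
\]
Assumption (A4) can be replaced by $\lim_{\eta\downarrow0}\limsup_n P(n\Vh\le\eta)=0$.
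\end{corollary}

Because the sequence is arbitrary, the convergence is uniform over all penalties and all populations satisfying (A4) with a given constant. Taking $t=g$ in Theorem~\ref{thm:main} determines when the equivalence of \citet{whi26} holds. In their theorem, $g$ is the logistic fit to the whole population.

\begin{corollary}\label{cor:equiv}
Assume (A1)--(A3) and let $g\in[0,1]^N$ be nonrandom. Then
\[
\sqrt n\{\Ph-\Pd(g)\}=o_p(1)\quad\text{if and only if}\quad nV(g-\hat\mu)=o_p(1).
\]
It suffices that $N^{-1}\sum_{i\in U}|\hat\mu_i-g_i|=o_p(1)$, at any rate. This condition remains sufficient when $\lambda$ is chosen by cross-validation, or by any other rule, from a nonrandom list of bounded length.
\end{corollary}

The next result shows that (A3) cannot be weakened, and that for exact minimizers at most the logarithm could be removed.

\begin{theorem}\label{thm:sharp}
Consider simple random sampling without replacement with $N=2n$.
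\begin{enumerate}
\item[(a)] For every sequence $d$ that violates (A3), there are populations satisfying (A4) and fits satisfying \eqref{tol}, with $\lambda=0$ and $\epsilon_n=1/n$, for which the conclusion of Corollary~\ref{cor:stud} fails.
\item[(b)] Let $d/\sqrt n\to a\in(0,\infty)$ and $\gamma\in\{1,2\}$. There are populations satisfying (A4) and penalties $\lambda>0$ for which the exact minimizer exists with probability tending to one and gives
$\Vh^{-1/2}(\Ph-P_y)\overset{D}{\to}N(-a/\sqrt8,\,1)$.
\end{enumerate}
\end{theorem}

Finally, if the population is regular, the design need only satisfy a variance bound. Assumptions (B1)--(B3) are given in Appendix~\ref{appB}. They allow $\beta_N$ to be the penalized census coefficient for any $\lambda$. When the smallest eigenvalue of $N^{-1}\sum_Ux_ix_i\tp$ is bounded away from zero, they also allow the unpenalized census coefficient for $\lambda=O(N/\sqrt n)$.

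\begin{theorem}\label{thm:general}
Assume (A1), (B1)--(B3) and $d=o(\sqrt n)$, and let $g_i=\mu(x_i\tp\beta_N)$. Then
\[
\Ph-\Pd(g)=O_p\{(d+1)/n\}=o_p(n^{-1/2}).
\]
\end{theorem}

\section{Examples}\label{sec:ex}

All three examples use simple random sampling without replacement with $N=2n$. In this case $n\Vh$ is half the sample variance of the residuals. Population proportions are understood up to rounding.

\subsection{One extreme unit}

Let $d=1$ and $\lambda=0$. One unit has $x_{1i}=n^2$ and $y_i=0$. Half of the others have $x_{1i}=1$, and 90\% of these have $y_i=1$. The other half have $x_{1i}=-1$, and 10\% of these have $y_i=1$.

If the extreme unit is not sampled, the fitted probabilities of the two halves tend to $0.9$ and $0.1$, and $n\Vh\to0.045$. Suppose it is sampled. The average loss of the other sampled units converges locally uniformly to a strictly convex, coercive function. On $\{\beta_1\le0\}$ this function has its unique minimum, $\log2$, at the origin. The inequality $L_s(\hat\beta)\le n\log2+\epsilon_n$ gives first $\hat\beta=O_p(1)$, then $\hat\beta_1\le O_p(1/n)$, and so $\hat\beta=o_p(1)$. Hence $n\Vh\to0.125$.

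By Theorems~\ref{thm:main} and~\ref{thm:var}, $\sqrt n(\Ph-P_y)$ converges to an equal mixture of $N(0,0.045)$ and $N(0,0.125)$. A difference estimator with nonrandom $g\in[0,1]^N$ has only normal or degenerate limits, so none is equivalent to $\Ph$. Corollary~\ref{cor:stud} nevertheless applies.

\subsection{Unsampled cells}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Along a subsequence, $(d+1)\log n\ge3a\sqrt n$ for some $a>0$. Put $m=\lfloor a\sqrt n/\log n\rfloor$, so that $2m+1\le d$ eventually, and put $k=\lfloor(\log_2n)/4\rfloor$. Form $\lfloor n/k\rfloor$ cells of $k$ units. The units of cell $l$ have $y_i=0$ and auxiliary values $(1,l,\ldots,l^{2m},0,\ldots,0)$. The remaining units, at least $n$ in number, have all auxiliary values zero, and half of them have $y_i=1$. Thus (A4) holds.

A cell is missed by the sample with probability $2^{-k}\{1+o(1)\}\ge n^{-1/4}\{1+o(1)\}$, and these events are negatively correlated. By Chebyshev's inequality, with probability tending to one there are $m$ missed cells $l_1,\ldots,l_m$. Fit the intercept to the sampled units outside the cells. The other coefficients can add to it, in cell $l$, either of the polynomials
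\[
-A\qquad\text{or}\qquad-A\Bigl\{2\prod_{r=1}^m(l-l_r)^2-1\Bigr\}.
\]
Both are at most $-A$ on every sampled cell, so both fits satisfy \eqref{tol} for large $A$. The second equals $A$ on the cells $l_1,\ldots,l_m$ and is at most $-A$ on all others. For large $A$, the two sets of sample residuals differ by at most $n^{-2}$, while the two estimates differ by $mk/N+O(n^{-2})\ge c/\sqrt n$. The two values of $n\Vh$ differ by $o(1)$ and, with probability tending to one, are bounded away from zero and infinity. The two studentized statistics therefore cannot both converge to $N(0,1)$.
\end{proof}

\subsection{Rare categories}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let the $j$-th auxiliary variable be the indicator of unit $j$, and let $y_j=1$, for $j\le d$. Among the other units, let the proportion of ones be $P_0=1/2+O(1/n)$, and let $\bar y$ be their sample mean. Let $d_s$ count the sampled units with $j\le d$.

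When $0<\bar y<1$, a minimizer exists for every $\lambda>0$, and its coefficients for the unsampled units $j\le d$ are zero. As $\lambda\downarrow0$, its unpenalized loss tends to the infimum. Its fitted values thus tend to $1$ for the $d_s$ sampled units and to $\bar y$ for all other units. There are finitely many samples, so one $\lambda>0$ makes all these errors at most $1/n$. Then
\[
\Ph=\bar y+d_s(1-\bar y)/N+O(1/n),\qquad P_y=P_0+d(1-P_0)/N.
\]
In probability, $d_s/d\to1/2$ and $n\Vh\to1/8$. The central limit theorem for simple random sampling, applied given $d_s$, yields $\sqrt n(\bar y-P_0)\overset{D}{\to}N(0,1/8)$. Hence $\sqrt n(\Ph-P_y)\overset{D}{\to}N(-a/8,1/8)$.
\end{proof}

\section{Conclusion}

Under stratified rejective sampling, the usual confidence interval based on the PLGREG is asymptotically valid if $(d+1)\log n=o(\sqrt n)$ and the variance does not degenerate. Collinearity, extreme auxiliary values, partial separation and a poor choice of penalty can affect the width of the interval, but they do not affect its limiting coverage. A larger number of auxiliary variables can destroy the coverage.

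We have not determined whether the logarithm is needed for exact minimizers. It also remains open whether Corollary~\ref{cor:stud} holds for a cross-validated penalty when the fit does not converge, and whether it extends to systematic or multistage designs.

\appendix

\section{Appendix}\label{appA}

Write $D=d+1$ and $\Lambda=D\log n$. The letters $c$ and $C$ denote positive constants that may change from line to line. In the proofs they depend only on the constants in the assumptions, and $n$ is taken to be large.

\begin{enumerate}
\item[A1.] The penalty $J:\mathbb R^D\to[0,\infty)$ is nonrandom and convex with $J(0)=0$, and $\hat\beta$ satisfies \eqref{tol} with $\epsilon_n\to0$.
\item[A2.] There are strata $U_1,\ldots,U_H$, with $H$ fixed, and numbers $p_i$ such that
\[
cn/N\le p_i\le\min(Cn/N,\,1-c),\qquad \sum_{i\in U_h}p_i=n_h\ge cn,
\]
where the $n_h$ are integers with sum $n$. The design is Poisson sampling with probabilities $p_i$, conditioned on $|s\cap U_h|=n_h$ for all $h$.
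\item[A3.] $\Lambda=o(\sqrt n)$.
\item[A4.] There is a stratum in which, for every $\beta$, at least $cN$ units have $z_i\tp\beta\le0$.
\end{enumerate}

Let $B_h=\sum_{U_h}p_i(1-p_i)$, so that $cn\le B_h\le n$. Put $c_{ij}=1/B_h$ if $i,j\in U_h$, and $c_{ij}=0$ for units in different strata. The strata are sampled independently, and Theorems 5.1 and 5.2 of \citet{haj64} give, uniformly in $i\ne j$,
\begin{equation}\label{hajek}
\pi_i=p_i\{1+O(1/n)\},\qquad \pi_i\pi_j-\pi_{ij}=\{1+o(1)\}\,c_{ij}\,p_i(1-p_i)p_j(1-p_j).
\end{equation}
In particular, $c\le\omega_i\le C$.

\subsection{An auxiliary fit}

We first replace $\hat\beta$ by a fit that is unique and ignores units whose loss is extremely small. Put
\[
\lb_i=\max(\ell_i,n^{-2}),\qquad q_i=\exp(-\lb_i),\qquad
F_T(\beta)=\sum_{i\in T}\omega_i\lb_i(\beta)+J(\beta)+\zeta|\beta|^2,
\]
where $\zeta>0$. For $|T|\le n$, let $b^T$ be the minimizer of $F_T$ and $m(T)$ the minimum. On a function of $\beta$, a set written as a superscript denotes evaluation at that minimizer, as in $q_i^T=q_i(b^T)$. We write $T+k$ and $T-k$ for adding and deleting a unit.

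For each of the finitely many $T$, pick a point at which $L_T$ is within $1/n$ of its infimum. Choose $\zeta$ so that $\zeta|\beta|^2\le1/n$ at all of these points. Together with $m(T)\le F_T(0)$, this gives
\begin{equation}\label{mbound}
m(T)\le\inf L_T+C/n,\qquad m(T)\le Cn,\qquad\sum_{i\in T}\lb_i^T\le Cn.
\end{equation}
For $|T|<n$ and $k\notin T$, define $e(T,k)=F_T(b^{T+k})-m(T)\ge0$. Evaluating $F_{T+k}$ at $b^{T+k}$ and at $b^T$ shows that
\begin{equation}\label{sand}
\omega_k\lb_k^{T+k}+e(T,k)=m(T+k)-m(T)\le\omega_k\lb_k^T.
\end{equation}
Hence $q_k^T\le q_k^{T+k}\exp\{-e(T,k)/\omega_k\}$ and $e(T,k)\le C\min(\lb_k^T,n)$.

If $a=\mu(z_i\tp\beta)$ and $a'=\mu(z_i\tp\beta')$, direct calculation gives
\[
\frac{\ell_i(\beta)+\ell_i(\beta')}2-\ell_i\Bigl(\frac{\beta+\beta'}2\Bigr)
=-\log\bigl\{\sqrt{aa'}+\sqrt{(1-a)(1-a')}\bigr\}\ge\tfrac12(\sqrt a-\sqrt{a'})^2.
\]
Take $\beta'=b^T$ and sum over $T$ with weights $\omega_i$. Truncating $a$ and $a'$ at $\exp(-n^{-2})$ can only reduce the right side. Convexity of $J$, the inequality $L_T\le F_T$ and \eqref{mbound} then give, for every $\beta$,
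\begin{equation}\label{hell}
\sum_{i\in T}\Bigl(\sqrt{q_i(\beta)}-\sqrt{q_i^T}\Bigr)^2\le C\Bigl\{L_T(\beta)-\inf L_T+\frac1n\Bigr\}\le C\Bigl\{F_T(\beta)-m(T)+\frac1n\Bigr\}.
\end{equation}
The same bounds hold for $\sum_T\{q_i(\beta)-q_i^T\}^2$.

\subsection{Deleting one or two units}

The results of this subsection are deterministic. The first lemma is a version of the sensitivity bound of \citet{jam24}, and its proof is a variational construction of Lewis weights. Let $\chi(u)=u^2/(1+|u|)$, and note that $|u|\le\chi(u)^{1/2}+\chi(u)$.

\begin{lemma}\label{lem:lewis}
Let $f_j(\Delta)=w_j\chi(z_j\tp\Delta)$ with $w_j\ge0$, and let $f=\sum_jf_j$. For every $a>0$,
\[
\sum_j\sup\{f_j(\Delta):f(\Delta)\le a\}\le aD.
\]
\end{lemma}

\begin{proof}
Discard the terms that vanish identically and work in the span of the remaining $z_j$. For positive definite $Q$, put $t_j=(z_j\tp Qz_j)^{1/2}$. The function
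\[
\sum_jw_j\{t_j-\log(1+t_j)\}-\frac a2\log\det Q
\]
tends to infinity as $Q$ becomes unbounded or singular, so it has a minimizer. At the minimizer,
$\sum_jw_jz_jz_j\tp/(1+t_j)=aQ^{-1}$. Multiplying by $Q$ and taking the trace gives $\sum_jw_j\chi(t_j)\le aD$.

If $\Delta\tp Q^{-1}\Delta=1$, then $|z_j\tp\Delta|\le t_j$, and so $f(\Delta)\ge\sum_jw_j(z_j\tp\Delta)^2/(1+t_j)=a$. Since $f$ increases strictly along rays, $f(\Delta)\le a$ implies $\Delta\tp Q^{-1}\Delta\le1$. It follows that $f_j(\Delta)\le w_j\chi(t_j)$.
\end{proof}

\begin{theorem}\label{thm:stab}
Assume (A1) and (A2), and let $|T|\le n$. There are numbers $\sigma_j\ge1/n$, $j\in T$, with $\sum_T\sigma_j\le C\Lambda$ and the following properties. Call $j$ regular if $\sigma_j\le q_j^T/16$.
\begin{enumerate}
\item[(a)] Every $k\in T$ satisfies $0\le q_k^T-q_k^{T-k}\le C\sigma_k$.
\item[(b)] Every regular $k$ satisfies $e(T-k,k)\le C\sigma_k/q_k^T\le C$.
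\item[(c)] Any two regular units can be labelled $i,k$ so that $|q_k^{T-k}-q_k^{T-i-k}|\le C\sigma_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $b=b^T$, $q_j=q_j^T$ and $r_j=1-\mu(z_j\tp b)$. By optimality, $J+\zeta|\cdot|^2$ has a subgradient at $b$ equal to $\sum_T\omega_j\theta_jr_jz_j$. Here $\theta_j=1$ if $\ell_j(b)>n^{-2}$, $\theta_j=0$ if $\ell_j(b)<n^{-2}$, and $\theta_j\in[0,1]$ otherwise. The vectors $\theta$ representing this subgradient form a polytope defined by box constraints and $D$ equations. Choose a vertex, so that at most $D$ of the $\theta_j$ lie in $(0,1)$.

Let $f_j(\Delta)=\frac12\omega_jq_jr_j\chi(z_j\tp\Delta)$ if $\theta_j=1$, and $f_j=0$ otherwise. Put $f=\sum_Tf_j$. As in \citet{bac10}, $|\mu''|\le\mu'$ implies $\mu'(u_0+u)\ge\mu'(u_0)e^{-|u|}$. Integrating twice and using $e^{-|u|}+|u|-1\ge\chi(u)/2$, we obtain
\[
\omega_j\{\lb_j(b+\Delta)-\lb_j(b)\}\ge-\omega_j\theta_jr_jz_j\tp\Delta+f_j(\Delta).
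\]
For $\theta_j=1$ this uses $\lb_j\ge\ell_j$ with equality at $b$. For the other units it is the subgradient inequality. Summing and adding the penalty gives, for $O\subset T$,
\begin{equation}\label{key}
F_{T\setminus O}(b+\Delta)-F_{T\setminus O}(b)\ge f(\Delta)-\sum_{j\in O}\bigl\{f_j(\Delta)+\omega_j\theta_jr_j|z_j\tp\Delta|\bigr\}.
\end{equation}
Define
\[
\sigma_j=\frac1n+\mathbf 1\{0<\theta_j<1\}+\sum_a\frac2a\sup\{f_j(\Delta):f(\Delta)\le a\},
\]
where $a$ runs over the powers of two in $[n^{-4},2n]$. Lemma~\ref{lem:lewis} gives $\sum_T\sigma_j\le C\Lambda$. For any real $a\in[n^{-4},n]$, the inequality $f(\Delta)\le a$ implies $f_j(\Delta)\le\sigma_ja$. With $\kappa_j=\sigma_j/q_j$, it therefore implies
\begin{equation}\label{margin}
\omega_jr_j|z_j\tp\Delta|\le(2\omega_jr_j\kappa_ja)^{1/2}+2\kappa_ja\qquad\text{when }\theta_j=1.
\end{equation}

Let $O$ consist of one or two regular units. These have $\theta_j\in\{0,1\}$ and $\kappa_j\le1/16$. Let $a=\max_{j\in O}32\,\omega_j\theta_jr_j\kappa_j$, and let $k$ attain the maximum. If $a=0$, then \eqref{key} shows that $b^{T\setminus O}=b$.

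Otherwise $\theta_k=1$ and $r_k\ge n^{-2}/2$, so $a\in[n^{-4},n]$. At any $\Delta$ with $f(\Delta)=a$, \eqref{margin} shows that the right side of \eqref{key} is at least
\[
a-2a\bigl(\tfrac1{16}+\tfrac14+\tfrac18\bigr)>0.
\]
By convexity, the left side is nonpositive on the segment from $0$ to $\Delta^*=b^{T\setminus O}-b$. Continuity of $f$ now gives $f(\Delta^*)<a$, and \eqref{margin} gives
\[
|z_k\tp\Delta^*|\le8\kappa_k+64\kappa_k^2\le12\kappa_k.
\]
The loss $\lb_k$ is 1-Lipschitz in $z_k\tp\beta$. In both cases, therefore,
\[
|q_k^{T\setminus O}-q_k|\le q_k(e^{12\kappa_k}-1)\le C\sigma_k.
\]

Taking $O=\{k\}$ proves the upper bound in (a) for regular $k$. For other $k$ it follows from $q_k<16\sigma_k$, and the lower bound follows from \eqref{sand}. With $O=\{k\}$, \eqref{key} also gives $e(T-k,k)\le\omega_k|z_k\tp\Delta^*|\le C\kappa_k$, which is (b). Taking $O=\{i,k\}$ and using (a) proves (c).
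\end{proof}

\begin{lemma}\label{lem:pair}
Assume (A1)--(A3). For distinct $i,k\in s$, put $X_{ik}=|q_i^{s-i}-q_i^{s-i-k}|$. For every sample $s$,
\[
\sum_{i\ne k}X_{ik}X_{ki}\le C\Lambda\sqrt n.
\]
\end{lemma}

\begin{proof}
Use the $\sigma_j$ of Theorem~\ref{thm:stab} for $T=s$. Write $q_i=q_i^s$, $e_i=e(s-i,i)$ and $R=s-i-k$. We have
\[
X_{ki}\le(q_k-q_k^{s-k})+|q_k-q_k^{s-i}|+(q_k^{s-i}-q_k^R).
\]
Apply Theorem~\ref{thm:stab}(a) to $s$ and to $s-i$, and apply \eqref{hell} to the middle term. For each $i$ this gives
\begin{equation}\label{row}
\sum_kX_{ki}\le C(\Lambda+\sqrt{ne_i}).
\end{equation}
We divide the unordered pairs into four classes.

\emph{Class 1: both units are regular.} Label the pair so that $X_{ki}\le C\sigma_k$. By \eqref{row} and Theorem~\ref{thm:stab}(b), $\sum_iX_{ik}\le C\sqrt n$ for regular $k$. These pairs contribute at most $C\Lambda\sqrt n$.

Label every other pair so that $i$ is not regular, and so that $\omega_i\ge\omega_k$ if neither unit is regular. The sum of $q_i$ over the units that are not regular is at most $C\Lambda$. Put $u_i=q_i\exp(-e_i/\omega_i)$. By \eqref{sand}, $q_i^{s-i}\le u_i$ and $m(s)-m(s-i)=\omega_i\log(1/u_i)$.

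\emph{Class 2: $q_i^R\le2u_i$.} Here $X_{ik}\le2u_i$. By \eqref{row}, the sum over $k$ is at most
\[
Cq_i\exp(-e_i/\omega_i)(\Lambda+\sqrt{ne_i})\le Cq_i\sqrt n.
\]
These pairs contribute at most $C\Lambda\sqrt n$.

For the remaining pairs, $\vartheta=q_i^R/u_i>2$ and $X_{ik}\le q_i^R$. Let $w=\max(q_k^R,q_k^{s-k})$, so that $X_{ki}\le w$. We claim that
\begin{equation}\label{upper}
m(s)-m(R)\le\omega_i\lb_i^R+\omega_k\log(1/w).
\end{equation}
If $w=q_k^R$, evaluate $F_s$ at $b^R$. If $w=q_k^{s-k}$, add $i$ and then $k$ to $R$ and use \eqref{sand} twice. Adding the units in the opposite order gives
\[
m(s)-m(R)\ge\omega_i\log(1/u_i)+\omega_k\lb_k^{s-i}.
\]
Thus $w\le\vartheta^{-\omega_i/\omega_k}q_k^{s-i}$. In particular $q_k^R\le(1-c)q_k^{s-i}$, and so
\begin{equation}\label{class3}
X_{ki}\le C\vartheta^{-\omega_i/\omega_k}(q_k^{s-i}-q_k^R).
\end{equation}

\emph{Class 3: $\vartheta>2$, and either $\omega_i\ge\omega_k$ or $q_i^R\le2q_i$.} In either case \eqref{class3} gives $X_{ik}X_{ki}\le Cq_i(q_k^{s-i}-q_k^R)$. Sum over $k$ using Theorem~\ref{thm:stab}(a) for $s-i$, and then sum over $i$. These pairs contribute at most $C\Lambda^2$.

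\emph{Class 4: $\omega_i<\omega_k$ and $q_i^R>2q_i$.} By the labelling, $k$ is regular. Since $m(s)-m(R)\ge\omega_i\lb_i^s+\omega_k\lb_k^s$, \eqref{upper} gives $X_{ki}\le w\le q_k$. Also $q_i^{s-k}\ge q_i^R>2q_i$ by \eqref{sand}, so
\[
X_{ik}\le q_i^{s-k}\le C\Bigl(\sqrt{q_i^{s-k}}-\sqrt{q_i}\Bigr)^2.
\]
By \eqref{hell} and Theorem~\ref{thm:stab}(b), the sum of $X_{ik}X_{ki}$ over $i$ is at most $Cq_k(e_k+1/n)\le C\sigma_k$. These pairs contribute at most $C\Lambda$.
\end{proof}

\subsection{Passing from the sample to the population}

From now on assume (A1)--(A3) and fix $t\in[0,1]^N$. Let
\[
v_i(\beta)=\begin{cases}\omega_i\{t_i-q_i(\beta)\}&\text{if }y_i=1,\\ \omega_i\{t_i-1+q_i(\beta)\}&\text{if }y_i=0.\end{cases}
\]
Then $|v_i|\le C$ and $v_i(\beta)=\omega_i\{t_i-\mu(x_i\tp\beta)\}+O(n^{-2})$. For a vector $f$, write $\|f\|_1=\sum_Up_i|f_i|$.

Let $\Omega$ be the set of possible samples. Let $\nu(T)$ be the Poisson probability of $T$ divided by the Poisson probability of $\Omega$. On $\Omega$, $\nu$ is the design, and in general
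\begin{equation}\label{nu}
\nu(T+k)(1-p_k)=\nu(T)p_k\qquad(k\notin T).
\end{equation}
A sum of independent Bernoulli variables with an integer mean has that mean as its mode \citep{dar64}. Hence the sets with any given stratum counts have $\nu$-mass at most one. By Chebyshev's inequality it also follows that $\Omega$ has Poisson probability at least $cn^{-H/2}$.

Let $\Omega'$ consist of the sets obtained by deleting one or two units from a member of $\Omega$, and write $\langle\Phi\rangle=\sum_{T\in\Omega'}\nu(T)\Phi(T)$. For $\Phi\ge0$, \eqref{nu} and the bound on the masses give
\begin{equation}\label{transfer}
E\sum_{k\in s}\Phi(s-k,k)\le C\Bigl\langle\sum_{k\notin T}p_k\Phi(T,k)\Bigr\rangle\le C\max_{|T'|\le n}\sum_{k\in T'}\Phi(T'-k,k).
\end{equation}

Call a set $T$ with $|T|\le n$ \emph{good} if two conditions hold for all $\beta,\beta'$. The first is that
\begin{equation}\label{G1}
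\|f\|_1\le3\sum_{i\in T}f_i+C\Lambda
\end{equation}
whenever $M\in\{1,\ldots,n\}$ and $f_i$ has one of the forms
\[
|q_i(\beta)-q_i(\beta')|,\qquad\min\Bigl\{1,\frac{\lb_i(\beta)}M\Bigr\},\qquad
\min\Bigl\{1,\frac{|q_i(\beta)-q_i(\beta')|\min(\lb_i(\beta),n)^{1/2}}M\Bigr\}.
\]
The second is that
\begin{equation}\label{G2}
\Bigl|\sum_{i\in T}f_i-\sum_{i\in U}p_if_i\Bigr|\le C\sqrt{n\Lambda}
\end{equation}
whenever $f_i=\mathbf 1\{i\in U_h\}p_i^av_i(\beta)^b$, with $h\le H$, $a\in\{0,1\}$ and $b\in\{0,1,2\}$.

\begin{lemma}\label{lem:good}
For $C$ large enough, the sets of size at most $n$ that are not good have total $\nu$-mass at most $n^{-10}$.
\end{lemma}

\begin{proof}
We use the symmetrization argument of \citet{vap71}. There are $O(n)$ families, each indexed by $(\beta,\beta')$. After an affine rescaling in the case of \eqref{G2}, each takes values in $[0,1]$. Fix one family.

Cut $[0,\infty)$ at the positive multiples of $n^{-4}$ up to $n$. The cells containing $\lb_i(\beta)$ and $\lb_i(\beta')$ determine $f_i$ to within $1/n$. The cell of $\lb_i(\beta)$ is determined by the signs of $n^5$ affine functions of $\beta$, and $K$ affine functions on $\mathbb R^D$ have at most $(1+2K)^D$ sign patterns. On any $n'$ units, the family therefore has a uniform $1/n$-net of size at most $(1+2n'n^5)^{2D}$.

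Let $I$ and $I'$ be independent Poisson samples, let $n'=\sum(I_i+I_i')$, and let $0<\eta\le1$. Given $I+I'$, the nonzero differences $I_i-I_i'$ are independent symmetric signs. Also $\cosh(\eta f_i)\le\exp(\eta^2f_i/2)$. For either choice of sign, Jensen's inequality and the net give
\begin{align*}
&E\sup_f\exp\Bigl\{\pm\eta\sum(I_i-p_i)f_i-\frac{\eta^2}2\sum(I_i+p_i)f_i\Bigr\}\\
&\qquad\le E\sup_f\exp\Bigl\{\pm\eta\sum(I_i-I_i')f_i-\frac{\eta^2}2\sum(I_i+I_i')f_i\Bigr\}\\
&\qquad\le E\bigl\{(1+2n'n^5)^{2D}e^{2n'/n}\bigr\}\le(2n^6)^{2D}Ee^{(2D+2)n'/n}\le e^{C\Lambda}.
\end{align*}
By Markov's inequality, outside an event of Poisson probability $n^{-12-H}$, all members of the family satisfy
\[
\Bigl|\sum(I_i-p_i)f_i\Bigr|\le\frac\eta2\sum(I_i+p_i)f_i+\frac{C\Lambda}\eta.
\]
Take $\eta=1$ for \eqref{G1} and $\eta=(\Lambda/n)^{1/2}$ for \eqref{G2}. Sum over the families and divide by the Poisson probability of $\Omega$.
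\end{proof}

The quantities averaged below are $O(n^4)$. Sets that are not good thus contribute $o(1)$, and we omit them without further comment.

\begin{lemma}\label{lem:pop}
Let $G(T)=\sum_{k\notin T}p_k\{\sqrt{ne(T,k)}+\Lambda\}$. For good $T\in\Omega'$,
\begin{equation}\label{pop}
\|q^{T+k}-q^T\|_1\le C\{\sqrt{ne(T,k)}+\Lambda\},\qquad G(T)\le Cn^{3/2}.
\end{equation}
Moreover, $\langle G\rangle=o(n^{3/2})$ and $E\sum_{i\in s}\|q^s-q^{s-i}\|_1=o(n^{3/2})$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{G1}, \eqref{hell} and the Cauchy--Schwarz inequality. Write $e_k=e(T,k)$ and fix $K\ge1$. Since $e_k\le C\min(\lb_k^T,n)$,
\[
\sqrt{e_k}\,\mathbf 1\{e_k>K\}\le C\sqrt n\min(1,\lb_k^T/M),\qquad M=\lceil\sqrt{Kn}\rceil.
\]
For good $T$, \eqref{G1} and \eqref{mbound} give
\[
\sum_{k\notin T}p_k\sqrt{e_k}\,\mathbf 1\{e_k>K\}\le Cn/\sqrt K+C\Lambda\sqrt n.
\]
Taking $K=1$ proves the second bound in \eqref{pop}.

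Now fix $A>0$ and a set $T'$ with $|T'|\le n$. At most $Cn/A$ of its units have $\lb_k^{T'}>A$. Every other unit has $\min\{e(T'-k,k),K\}\le CK\exp(A)\sigma_k$. This follows from Theorem~\ref{thm:stab}(b) if $k$ is regular, and from $16\sigma_k>\exp(-A)$ if it is not. Hence
\[
\sum_{k\in T'}\min\{e(T'-k,k),K\}^{1/2}\le C\sqrt K\bigl\{n/A+\sqrt{\exp(A)n\Lambda}\bigr\}.
\]
By \eqref{transfer}, $\limsup n^{-3/2}\langle G\rangle\le C/\sqrt K+C\sqrt K/A$. Let $A\to\infty$ and then $K\to\infty$. The last assertion follows from \eqref{transfer} and \eqref{pop}.
\end{proof}

\subsection{A second moment bound}

Let $\bar v_i=\sum_{j\in U}c_{ij}p_j(1-p_j)v_j$, a weighted mean over the stratum of $i$. Define
\[
W_T(\beta)=\frac1{\sqrt n}\Bigl\{\sum_{i\in T}v_i(\beta)-\sum_{i\in U}p_iv_i(\beta)\Bigr\},\qquad
\Gamma(\beta)=\frac1n\sum_{i\in U}p_i(1-p_i)\{v_i(\beta)-\bar v_i(\beta)\}^2.
\]
Then
\begin{equation}\label{lip}
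0\le\Gamma(\beta)\le C,\qquad|\Gamma(\beta)-\Gamma(\beta')|\le Cn^{-1}\|q(\beta)-q(\beta')\|_1.
\end{equation}
Put $\alpha_{ij}=c_{ij}(1-p_i)p_j\le Cp_j/n$. Sums involving $\alpha_{ij}$ run over $i\in s$ and $j\notin s$. By \eqref{nu}, every function $\Phi$ satisfies the exchange identity
\begin{equation}\label{exch}
E\sum_{i,j}\alpha_{ij}\Phi(s-i,i,j)=E\sum_{i,j}\alpha_{ij}\Phi(s-i,j,i).
\end{equation}
For good $s$, uniformly in $v=v(\beta)$, \eqref{G2} gives
\begin{gather}
\sum_j\alpha_{ij}(v_i-v_j)=(1-p_i)\{v_i-\bar v_i+o(1)\},\quad
\sum_i\alpha_{ij}(v_i-v_j)=p_j\{\bar v_j-v_j+o(1)\},\label{rc}\\
\frac1{2n}\sum_{i,j}\alpha_{ij}(v_i-v_j)^2=\Gamma(\beta)+o(1),\quad
\frac1{\sqrt n}\sum_{i,j}\alpha_{ij}(v_i-v_j)=W_s(\beta)+o(1).\label{quad}
\end{gather}
To check the last relation, note that $\sum_{s\cap U_h}(1-p_i)$ and $\sum_{U_h\setminus s}p_j$ have a common value $B_h'$. Stratum $h$ contributes exactly $(B_h'/B_h)\sum_{U_h}(I_i-p_i)v_i$ to the double sum. By \eqref{G2}, replacing $B_h'/B_h$ by one costs $O(\sqrt{\Lambda/n}\sqrt{n\Lambda})=o(\sqrt n)$.

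The leave-one-out form of $W_s(b^s)$ is
\[
\delta=\frac1{\sqrt n}\sum_{i,j}\xi_{ij},\qquad\xi_{ij}=\alpha_{ij}(v_i^{s-i}-v_j^{s-i}).
\]
Theorem~\ref{thm:stab}(a) and Lemma~\ref{lem:pop} imply
\begin{equation}\label{loo}
E\sum_{i,j}\alpha_{ij}\bigl(|v_i^{s-i}-v_i^s|+|v_j^{s-i}-v_j^s|\bigr)\le C\Lambda+\frac CnE\sum_{i\in s}\|q^s-q^{s-i}\|_1=o(\sqrt n).
\end{equation}
Together with \eqref{quad}, this gives
\begin{equation}\label{delta}
\delta-W_s(b^s)=o_p(1).
\end{equation}

\begin{lemma}\label{lem:second}
$E\delta^2\le E\Gamma(b^s)+o(1)$.
\end{lemma}

\begin{proof}
Expanding the square gives
\begin{equation}\label{expand}
n\delta^2\le\sum_i\Bigl(\sum_j\xi_{ij}\Bigr)^2+\sum_j\Bigl(\sum_i\xi_{ij}\Bigr)^2+\sum_{i\ne k,\ j\ne l}\xi_{ij}\xi_{kl}.
\end{equation}
The row and column sums of $\alpha$ are bounded. By \eqref{loo}, replacing $v^{s-i}$ by $v^s$ in the first two terms changes their expectation by $o(n)$. By \eqref{rc}, they then sum to $\sum_U(I_i-p_i)^2(v_i^s-\bar v_i^s)^2+o(n)$. This is $n\Gamma(b^s)+o(n)$, by \eqref{G2} and the identity $(I_i-p_i)^2=p_i(1-p_i)+(1-2p_i)(I_i-p_i)$.

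By \eqref{nu}, the last term in \eqref{expand} has expectation
\[
\sum_R\nu(R)\sum_{i,j,k,l}c_{ij}c_{kl}\,p_ip_jp_kp_l\,(v_i^{R+k}-v_j^{R+k})(v_k^{R+i}-v_l^{R+i}),
\]
where $i,j,k,l$ are distinct units outside $R$ with $R+i+k\in\Omega$. By antisymmetry in $k$ and $l$, we may subtract $v_i^R-v_j^R$ from the first factor. By antisymmetry in $i$ and $j$, we may then subtract $v_k^R-v_l^R$ from the second. After expanding the product, the absolute value is at most $C(S_1+S_2/n+S_3/n^2)$, where
\begin{align*}
S_1&=E\sum_{i\ne k\in s}X_{ik}X_{ki},\\
S_2&=\Bigl\langle\sum_{i,k\notin T}p_ip_k\,|q_i^{T+k}-q_i^T|\,\|q^{T+i}-q^T\|_1\Bigr\rangle,\\
S_3&=\Bigl\langle\Bigl(\sum_{k\notin T}p_k\|q^{T+k}-q^T\|_1\Bigr)^2\Bigr\rangle.
\end{align*}
Lemma~\ref{lem:pair} gives $S_1=o(n)$. Lemma~\ref{lem:pop} gives $S_3\le Cn^{3/2}\langle G\rangle+o(1)=o(n^3)$.

For $S_2$, fix a good $T\in\Omega'$ and $k\notin T$. Write $a_i=|q_i^{T+k}-q_i^T|$ and $e_i=e(T,i)$. Evaluating $F_{T+i}$ at $b^T$ and at $b^{T+k}$ shows that
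\[
e_i\le m(T+i)-m(T)\le\min\bigl(\omega_i\lb_i^T,\ e_k+\omega_i\lb_i^{T+k}\bigr).
\]
Now $a_i\le\max(q_i^T,q_i^{T+k})$, and $\sqrt u\exp(-u)$ is bounded. Thus $a_i\sqrt{e_i}\le CM$, where $M=\lceil1+\sqrt{e_k}\rceil\le n$. We also have $a_i\sqrt{e_i}\le Ca_i\min(\lb_i^T,n)^{1/2}$. Apply \eqref{G1} to the third family, and then use the Cauchy--Schwarz inequality with \eqref{mbound} and \eqref{hell}:
\[
\sum_{i\notin T}p_ia_i\sqrt{e_i}\le C\sum_{i\in T}a_i(\lb_i^T)^{1/2}+CM\Lambda\le C(\sqrt{ne_k}+\Lambda).
\]
With \eqref{pop}, this yields
\[
\sum_{i\notin T}p_ia_i\|q^{T+i}-q^T\|_1\le C\sqrt n\sum_{i\notin T}p_ia_i\sqrt{e_i}+C\Lambda\|a\|_1\le C\sqrt n(\sqrt{ne_k}+\Lambda).
\]
Hence $S_2\le C\sqrt n\langle G\rangle+o(1)=o(n^2)$, and the last term in \eqref{expand} has expectation $o(n)$.
\end{proof}

\subsection{The limit distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a randomized fit.} Let $M=\lceil n/\Lambda\rceil$, and let $\rho_T$ be the probability density on $\mathbb R^D$ proportional to $\exp(-F_T/M)$. Given $s$, draw $\tilde\beta$ from $\rho_s$. Put $\widetilde W=W_s(\tilde\beta)$ and $\widetilde\Gamma=\Gamma(\tilde\beta)$. We use a bound familiar from simulated annealing \citep{kal06}:
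\begin{equation}\label{temp}
\int\{F_T-m(T)\}\rho_T\le DM=o(n).
\end{equation}
To prove it, let $Q(a)=\int\exp[-a\{F_T-m(T)\}/M]$. For $a\ge1$, convexity gives $F_T(b^T+\Delta/a)-m(T)\le\{F_T(b^T+\Delta)-m(T)\}/a$. Hence $Q(a)\ge a^{-D}Q(1)$, and differentiating at $a=1$ gives \eqref{temp}. From \eqref{temp}, \eqref{hell} and \eqref{G1},
\begin{equation}\label{close}
E\sum_{i\in s}|q_i(\tilde\beta)-q_i^s|+E\|q(\tilde\beta)-q^s\|_1=o(n).
\end{equation}
In particular, $E|\widetilde\Gamma-\Gamma(b^s)|\to0$ by \eqref{lip}.

Adding a unit reduces the normalizing constant, so $\rho_{T+i}\ge\exp(-\omega_i\lb_i/M)\rho_T$. Therefore $\int|\rho_{T+i}-\rho_T|\le C\int\min(1,\lb_i/M)\rho_T$. For good $T$, \eqref{G1}, \eqref{mbound} and \eqref{temp} give
\[
\sum_{i\notin T}p_i\int|\rho_{T+i}-\rho_T|\le\frac CM\int F_T\rho_T+C\Lambda\le C\Lambda.
\]
By \eqref{transfer},
\begin{equation}\label{tv}
E\sum_{i\in s}\int|\rho_s-\rho_{s-i}|\le C\Lambda=o(\sqrt n).
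\end{equation}

\emph{Step 2: two Stein identities.} Let $\psi(w,x)$ be continuous and twice differentiable in $w$, with primes denoting these derivatives. We claim that
\begin{equation}\label{stein}
\begin{aligned}
E\,\delta\,\psi(\widetilde W,\widetilde\Gamma)&=E\,\widetilde\Gamma\,\psi'(\widetilde W,\widetilde\Gamma)+o(1),\\
E\,\widetilde W\psi(\widetilde W,\widetilde\Gamma)&=E\,\widetilde\Gamma\,\psi'(\widetilde W,\widetilde\Gamma)+o(1),
\end{aligned}
\end{equation}
uniformly over $\psi$ with a given bound on $|\psi|$, $|\psi'|$ and $|\psi''|$ for $x$ in the range of $\Gamma$. Consider
\[
A=\frac1{\sqrt n}E\sum_{i,j}\alpha_{ij}\int(u_i-u_j)\,\psi\{W_s(\beta),\Gamma(\beta)\}\,\rho_s(\beta)\,d\beta,
\]
with $u=v^{s-i}$ or $u=v(\beta)$. The first choice gives the first left side of \eqref{stein}. By \eqref{quad}, the second choice gives the second left side up to $o(1)$.

By \eqref{tv}, replacing $\rho_s$ by $\rho_{s-i}$ changes $A$ by $o(1)$. Next use $W_s(\beta)=W_{s-i}(\beta)+v_i(\beta)/\sqrt n$ to expand $\psi$ about $W_{s-i}(\beta)$. The term of order zero vanishes by \eqref{exch}, and the remainder contributes $O(n^{-1/2})$. Symmetrizing the first order term by \eqref{exch} gives
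\[
A=\frac1{2n}E\sum_{i,j}\alpha_{ij}\int(u_i-u_j)\{v_i(\beta)-v_j(\beta)\}\,\psi'\{W_{s-i}(\beta),\Gamma(\beta)\}\,\rho_{s-i}(\beta)\,d\beta+o(1).
\]
Restoring $W_s$ and $\rho_s$ costs $o(1)$. For the first choice of $u$, \eqref{loo} and \eqref{close} then allow us to replace $v^{s-i}$ by $v(\beta)$ at a cost of $o(1)$. The first relation in \eqref{quad} now proves \eqref{stein}.

\emph{Step 3: the limit for the randomized fit.} Since $\widetilde\Gamma$ is bounded, every subsequence has a further subsequence along which $\widetilde\Gamma$ converges in distribution to some $\Gamma_\infty$. We work along that subsequence and take $Z$ independent of $\Gamma_\infty$. Fix real $a_0$ and $a_1$, and put
\[
\psi_a(w,x)=\exp\{\mathrm iaw+(a^2-a_0^2)x/2+\mathrm ia_1x\}.
\]
The derivative of $E\psi_a(\widetilde W,\widetilde\Gamma)$ in $a$ is $\mathrm iE(\widetilde W\psi_a-\widetilde\Gamma\psi_a')$. By \eqref{stein}, it tends to zero uniformly for $|a|\le|a_0|$. Integrating from $0$ to $a_0$ gives
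\[
E\exp(\mathrm ia_0\widetilde W+\mathrm ia_1\widetilde\Gamma)\to E\exp(-a_0^2\Gamma_\infty/2+\mathrm ia_1\Gamma_\infty).
\]
Thus $(\widetilde W,\widetilde\Gamma)\overset{D}{\to}(W_\infty,\Gamma_\infty)$, where $W_\infty=\Gamma_\infty^{1/2}Z$.

\emph{Step 4: removing the randomization.} Let $\tau_K$ be smooth and bounded, with bounded second derivative, $0\le\tau_K'\le1$, and $\tau_K(w)=w$ for $|w|\le K$. Lemma~\ref{lem:second}, the first identity in \eqref{stein} and Step 3 give
\[
\limsup E\{\delta-\tau_K(\widetilde W)\}^2\le E\bigl\{\Gamma_\infty-2\Gamma_\infty\tau_K'(W_\infty)+\tau_K(W_\infty)^2\bigr\}.
\]
Since $EW_\infty^2=E\Gamma_\infty$, the right side tends to zero as $K\to\infty$. As $\widetilde W$ is tight, $\delta-\widetilde W=o_p(1)$. By \eqref{delta} and Step 1,
\[
\bigl(W_s(b^s),\Gamma(b^s)\bigr)\overset{D}{\to}(W_\infty,\Gamma_\infty).
\]

\emph{Step 5: returning to $\hat\beta$.} By \eqref{tol} and the first inequality in \eqref{hell}, $\sum_s|q_i(\hat\beta)-q_i^s|=o(\sqrt n)$. For good $s$, \eqref{G1} then gives $\|q(\hat\beta)-q^s\|_1=o(\sqrt n)$. Replacing $b^s$ by $\hat\beta$ therefore changes $W_s$ and $\Gamma$ by $o_p(1)$.

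By \eqref{hajek}, $\sum_U|\pi_i-p_i|=O(1)$, so $W_N(t)=W_s(\hat\beta)+o(1)$. With $v=v(\hat\beta)$, \eqref{hajek} also gives, uniformly in the sample,
\begin{equation}\label{gam}
\Gamma_N(t)=\frac1n\sum_h\Bigl[\sum_{U_h}p_i(1-p_i)v_i^2-\frac1{B_h}\Bigl\{\sum_{U_h}p_i(1-p_i)v_i\Bigr\}^2\Bigr]+o(1)=\Gamma(\hat\beta)+o(1).
\end{equation}
Along the subsequence, both expectations in the theorem thus converge to $Ef(W_\infty,\Gamma_\infty)$. The original subsequence was arbitrary, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Take $t=y$ and $v=v(\hat\beta)$. By \eqref{hajek},
\[
n\Vh=\frac1n\sum_h\Bigl[\sum_{s\cap U_h}(1-p_i)v_i^2-\frac1{B_h}\Bigl\{\sum_{s\cap U_h}(1-p_i)v_i\Bigr\}^2\Bigr]+o(1).
\]
For good $s$, \eqref{G2} and \eqref{gam} show that this equals $\Gamma_N(y)+o(1)$.

Consider the stratum in (A4), and let $\bar v$ be the common value of $\bar v_i$ there. At least $cN$ of its units have $|v_i|\ge c_0=\min_i\omega_i/2$. Applying (A4) to a positive and a negative intercept shows that it contains at least $cN$ units with each value of $y_i$, and $v_i$ has the sign of $2y_i-1$. If $|\bar v|\le c_0/2$, the units with $|v_i|\ge c_0$ satisfy $|v_i-\bar v|\ge c_0/2$. Otherwise, the units for which $v_i$ and $\bar v$ have opposite signs do. In both cases $\Gamma(\hat\beta)$ is bounded below by a positive constant.
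\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:stud} and~\ref{cor:equiv}]
The pair $(W_N(t),\Gamma_N(t))$ is tight, and each subsequential limit has the form $(\Gamma_\infty^{1/2}Z,\Gamma_\infty)$. For $t=y$, Theorem~\ref{thm:var} and either nondegeneracy condition give $\Gamma_\infty>0$ almost surely. Corollary~\ref{cor:stud} follows by the continuous mapping theorem.

For $t=g$, the first coordinate of a limit vanishes almost surely exactly when the second does. This is the equivalence in Corollary~\ref{cor:equiv}. By \eqref{gam}, $\Gamma_N(g)\le CN^{-1}\sum_U|\hat\mu_i-g_i|+o(1)$. For each nonrandom penalty, each $\epsilon>0$ and each sequence $\eta_n\to0$, the form of the limits therefore gives
\[
P\Bigl(|W_N(g)|>\epsilon,\ N^{-1}\sum_U|\hat\mu_i-g_i|\le\eta_n\Bigr)\to0.
\]
Choose $\eta_n$ so that the selected fit satisfies the second inequality with probability tending to one, and sum over the list of penalties.
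\end{proof}

\section{Appendix}\label{appB}

Here the design is arbitrary. Let $\|\Delta\|_N^2=N^{-1}\sum_U(x_i\tp\Delta)^2$, and assume the following.

\begin{enumerate}
\item[B1.] $V(r)\le C(nN)^{-1}\sum_Ur_i^2$ for all $r\in\mathbb R^N$.
\item[B2.] $\|\Delta\|_N\le CN^{-1}\sum_U|x_i\tp\Delta|$ for all $\Delta\in\mathbb R^D$.
\item[B3.] The vector $\beta_N$ is nonrandom and $\|\beta_N\|_N\le C$. The census criterion $N^{-1}\sum_U\ell_i+J/n$ has a subgradient $\xi$ at $\beta_N$ with $|\xi\tp\Delta|\le C(D/n)^{1/2}\|\Delta\|_N$ for all $\Delta$.
\end{enumerate}

For the penalized census coefficient one can take $\xi=0$. For the unpenalized one, $|\xi|\le\lambda\sqrt d/N$ under the lasso and $|\xi|\le2\lambda|\beta_N|/N$ under ridge. This gives the ranges of $\lambda$ stated before Theorem~\ref{thm:general}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose coordinates $\tilde x_i$ on the span of the $x_i$ for which $N^{-1}\sum_U\tilde x_i\tilde x_i\tp$ is the identity. Then $x_i\tp\Delta=\tilde x_i\tp\tilde\Delta$ with $|\tilde\Delta|=\|\Delta\|_N$, and $N^{-1}\sum_U|\tilde x_i|^2\le D$. For nonrandom $|a_i|\le1$, applying (B1) to each coordinate gives
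\begin{equation}\label{lin}
\sup_{\|\Delta\|_N\le1}\Bigl|\frac1N\sum_U\Bigl(\frac{I_i}{\pi_i}-1\Bigr)a_ix_i\tp\Delta\Bigr|=O_p(\sqrt{D/n}).
\end{equation}
Put $\phi(u)=\log(1+e^u)$ and $\eta_i=x_i\tp\beta_N$, and let
\[
k_i(\Delta)=\phi(\eta_i+x_i\tp\Delta)-\phi(\eta_i)-\phi'(\eta_i)x_i\tp\Delta,\qquad K_s=\sum_{i\in s}\omega_ik_i.
\]
Let $\hat\Delta=\hat\beta-\beta_N$. Convexity of $J$ gives
\[
L_s(\hat\beta)-L_s(\beta_N)\ge K_s(\hat\Delta)+n\xi\tp\hat\Delta+\frac nN\sum_U\Bigl(\frac{I_i}{\pi_i}-1\Bigr)(g_i-y_i)x_i\tp\hat\Delta.
\]
By \eqref{tol}, (B3) and \eqref{lin},
\begin{equation}\label{basic}
K_s(\hat\Delta)\le O_p(\sqrt{nD})\|\hat\Delta\|_N+\epsilon_n.
\end{equation}

Let $U_0=\{i:|\tilde x_i|^2\le A^2D,\ |\eta_i|\le A\}$. Its complement has at most $CN/A^2$ units. For a large fixed $A$, (B2) and the Cauchy--Schwarz inequality give $N^{-1}\sum_{U_0}|x_i\tp\Delta|\ge c\|\Delta\|_N$. The smallest eigenvalue of $N^{-1}\sum_{U_0}\tilde x_i\tilde x_i\tp$ is therefore bounded away from zero. By (B1), the Horvitz--Thompson estimator of this matrix has mean squared Frobenius error $O(D^2/n)=o(1)$.

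If $\|\Delta\|_N\le D^{-1/2}$ and $i\in U_0$, then $|x_i\tp\Delta|\le A$, so $k_i(\Delta)\ge c(x_i\tp\Delta)^2$. Since $K_s$ is convex and $K_s(0)=0$, with probability tending to one
\[
K_s(\Delta)\ge cn\min\bigl(\|\Delta\|_N^2,\ D^{-1/2}\|\Delta\|_N\bigr)\qquad\text{for all }\Delta.
\]
Because $\sqrt{nD}=o(nD^{-1/2})$, \eqref{basic} now gives $\|\hat\Delta\|_N=O_p(\sqrt{D/n})$ and $K_s(\hat\Delta)=O_p(D)$.

Finally, $|\mu''|\le\phi''\le1/4$, so the integral form of Taylor's theorem gives
\[
|\hat\mu_i-g_i-\mu'(\eta_i)x_i\tp\hat\Delta|\le k_i(\hat\Delta)\le(x_i\tp\hat\Delta)^2.
\]
Applying \eqref{lin} with $a_i=\mu'(\eta_i)$, we conclude that
\[
|\Ph-\Pd(g)|\le O_p(\sqrt{D/n})\|\hat\Delta\|_N+K_s(\hat\Delta)/n+\|\hat\Delta\|_N^2=O_p(D/n).\qedhere
\]
\end{proof}

\end{document}
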